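\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry,algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\so}{s_{\rm opt}}

\title{Approximating the zero-norm model of one-bit compressive sensing for very sparse signals and Gaussian measurements: an algorithm and a matching low-degree bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-bit compressive sensing starts from an NP-hard model, which asks for the sparsest vector that reproduces the observed signs. We study its approximation ratio for a standard Gaussian $m\times n$ matrix and no sign flips after quantization. We assume that the optimal value $\so$ tends to infinity, and that it and the sparsity of the signal are at most $n^\alpha$, where $\alpha$ is a small constant depending on the accuracy $\delta$. For every such signal and every $m$, a polynomial-time algorithm attains the ratio $\varrho+\delta$ with high probability. Here $\varrho$ is an explicit function of $m/(\so\ln n)$, with maximum $\pi\ln2\approx2.178$ and limit $2$ at infinity. We prove a matching low-degree lower bound for the worst signals: the ratio $\varrho-\delta$ would solve a testing problem on which all polynomials of degree up to a small multiple of $\so$ fail. Thus, subject to the low-degree heuristic, no number of measurements makes the model efficiently solvable, in contrast with linear compressive sensing. We also obtain matching curves when $\theta\so$ columns may be examined at a time; their limit is $1+\sqrt{1-\theta}$. If $m=O(\so\ln n)$ and the regularization parameter is $o(\ln n)$, the same ratios hold for the zero-norm regularized DC loss model.
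\end{abstract}

\section{Introduction}

Compressive sensing (CS) rests on an equivalence. Once a Gaussian matrix has enough rows, a linear program finds the sparsest solution of the measurement equations, although that problem is NP-hard in general \cite{CT05,Do06}. One-bit CS \cite{BB08} keeps only the signs
\begin{equation}\label{obs}
 b={\rm sgn}(\Phi x^\circ+\varepsilon),\qquad \Phi\in\mathbb{R}^{m\times n},
\end{equation}
of the measurements of a signal $x^\circ$, where $\varepsilon$ is a noise vector. The counterpart of the sparsest solution is given by the zero-norm model
\begin{equation}\label{model}
 \so:=\min_{x\in\mathbb{R}^n}\big\{\|x\|_0\ \ {\rm s.t.}\ \ b={\rm sgn}(\Phi x),\ \|x\|=1\big\}.
\end{equation}
This paper asks what becomes of the equivalence. How close to $\so$ can an efficient algorithm come on Gaussian data, and does the gap close when $m$ is large?

\subsection{Review on the related works}

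Jacques et al.\ \cite{JLBB13} showed that every vector which is both sparse and consistent with noiseless signs is a nearly optimal estimate of $x^\circ$. The efficient methods are known to deliver one of these two properties. The linear program of Plan and Vershynin \cite{PV13} returns a consistent vector, without a comparable bound on its support. Normalized binary iterative hard thresholding returns a sparse vector with nearly optimal error \cite{MM22}, but consistency is not guaranteed. These results, and recent refinements such as \cite{CM26}, concern the Euclidean error and not the value of \eqref{model}. On worst-case data, minimizing the number of nonzeros under linear inequalities is quasi-NP-hard to approximate within $2^{\log^{1-\epsilon}n}$ \cite{AK98}.

Chen, Liang and Pan \cite{CLP23} studied the regularized model
\begin{equation}\label{reg}
 \mathcal{F}^*:=\inf_{\|x\|=1}\mathcal{F}(x),\qquad \mathcal{F}(x):=\sum_{j=1}^m\vartheta((Ax)_j)+\lambda\|x\|_0,\qquad A:={\rm Diag}(b)\Phi,
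\end{equation}
where $\vartheta$ is a smoothed ramp loss, a difference of convex (DC) functions. They derived SCAD and MCP surrogates with the same global minimizers, and a proximal gradient method that converges to stationary points. Their equivalence concerns global solutions, whereas their algorithm is local. How near to the global optimum one can get is the question that prompted the present work. We allow any fixed nonincreasing $\vartheta$ that vanishes exactly on $[0,\infty)$.

Our tools have precedents in sparse linear regression and coding. Repeated thresholding of residual correlations near $\sqrt{2\ln n}$ appears in \cite{JB14}. Greedy selection of Gaussian columns attains the rate-distortion function for the squared error \cite{VST14}, and stagewise repair of violated inequalities goes back to \cite{KR98}. For linear regression, evidence of hardness below about $2s\ln n$ measurements of an $s$-sparse signal comes from overlap gaps \cite{GZ22} and from a conditional low-degree calculation \cite{BEH22}. We borrow the idea of conditioning from the latter, and we measure degree by coordinates as in \cite{Ho18,Ku24}. We know of no published sharp approximation ratio or average-case lower bound for \eqref{model}.

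\subsection{Main contributions}

Throughout, $\Phi$ has independent $N(0,1)$ entries, $\varepsilon\sim N(0,\varpi^2I)$ is independent of $\Phi$, and $x^\circ$ is deterministic with support $T$. We allow $\varpi=0$ and normalize $\|x^\circ\|^2+\varpi^2=1$.

Let $\Psi$ and $\varphi$ be the standard normal distribution function and density. Let $h(t)$ be the entropy, in nats, of a coin with bias $\Psi(t)$. For $\tau\in(0,1]$ and $\theta\in(0,1]$, take $U_\tau\sim N(0,(1-\tau)/\tau)$ and define
\[
 I(\tau):=\E h(U_\tau),\qquad J_\theta(\tau):=\frac{I(\tau)-I((1-\theta)\tau)}{\theta},\qquad J_0(\tau):=\tau I'(\tau),
\]
all with value $0$ at $\tau=0$. Thus $I(\tau)$ is the entropy of one sign when a fraction $\tau$ of the variance of the measurement is unknown. For $\kappa>0$ and $\theta\in[0,1]$, put
\begin{equation}\label{rho}
 \tau(\kappa,\theta):=\max\{\tau\in[0,1]\,|\,\kappa J_\theta(\tau)\le1\},\qquad \varrho(\kappa,\theta):=\kappa I(\tau(\kappa,\theta)).
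\end{equation}
The curve $\varrho(\cdot,0)$ equals $\kappa\ln2$ up to $\kappa=\pi$ and then descends from $\pi\ln2$ to $2$. In general, $\varrho(\kappa,\theta)\to1+\sqrt{1-\theta}$ as $\kappa\to\infty$.

For $S\subseteq[n]$, let $\tau_S:=1-\sum_{i\in S}(x_i^\circ)^2$ and
\[
 \cR(S):=|S|+\frac{mI(\tau_S)}{\ln n},\qquad R:=\min_S\cR(S),\qquad \kappa:=\frac{m}{R\ln n}.
\]
The number $R$ is a deterministic proxy for $\so$ (Proposition \ref{value}). Since $R\le\cR(\emptyset)$, we have $\kappa\ge1/\ln2$. We consider sequences of instances with
\begin{equation}\label{H}
 n\to\infty,\qquad R\to\infty,\qquad \max\{|T|,R\}\le n^\alpha,\tag{H}
\end{equation}
where $\alpha>0$ is a small constant depending on $\theta$ and on the accuracy $\delta$. In the noiseless case $R\le|T|$. There is no further condition on $m$ or on the magnitudes of the entries of $x^\circ$. Our contributions are as follows.
\begin{itemize}
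\item[{\bf(i)}] Under \eqref{H}, a polynomial-time algorithm finds, with high probability, a feasible point of \eqref{model} with at most $(\varrho(\kappa,0)+\delta)\so$ nonzeros. It needs neither the sparsity nor the noise level. If it may add $\theta R$ columns at a time, the ratio becomes $\varrho(\kappa,\theta)+\delta$ (Theorem \ref{main}).

\item[{\bf(ii)}] For every $\kappa$ and every $\theta<1$, we give noiseless instances in the same regime on which the ratio $\varrho(\kappa,\theta)-\delta$ would distinguish two explicit distributions. We prove that no sum of functions of slightly more than $\theta R$ columns each separates them (Theorem \ref{hard}). For $\theta=0$, this excludes polynomials of degree linear in the sparsity.

\item[{\bf(iii)}] If $\kappa$ is bounded and $\lambda=o(\ln n)$, both statements extend to \eqref{reg} (Corollary \ref{cor}).
\end{itemize}

The bound in (ii) is unconditional for the stated class of tests. Reading it as hardness for all efficient algorithms relies on the low-degree heuristic \cite{Ho18,KWB19}, which is not a theorem and fails for some problems.

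The constants have a simple origin. The best of the columns unrelated to the signal removes about $\ln n$ nats from the probit loss, so a true coordinate stands out only if it removes more. Suppose that $s$ equal coordinates carry the variance $\tau$. The first of them removes about $mJ_0(\tau)/s$ nats, while together they remove $mI(\tau)$. When they are just undetectable, replacing them by unrelated columns costs the factor $I(\tau)/J_0(\tau)$. For large $m$ the relevant $\tau$ is small, $I(\tau)$ is proportional to $\sqrt\tau$, and this factor is $2$.

\section{Notation and preliminaries}

We write $\phi_j$ for the $j$th row of $\Phi$, $A_i$ for the $i$th column of $A$, and $A_G$ for the columns indexed by $G$; likewise for $\Phi_i$ and $\Phi_G$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. Scalar functions act entrywise on vectors. We fix a minimizer $S^*\subseteq T$ of $\cR$ and write $\tau^*=\tau_{S^*}$.

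The constants $c,C>0$ depend at most on $\theta$, unless a subscript says otherwise. In every statement $\eta>0$ is a small constant, and $\alpha$ is sufficiently small in terms of $\eta$ and $\theta$. ``With high probability'' (w.h.p.) means with probability tending to one under \eqref{H}.

\subsection{Probit loss and separable sets}

Let $\ell:=-\ln\Psi$, $\mu:=-\ell'=\varphi/\Psi$ and $L(u):=\sum_j\ell(u_j)$. We use the standard bounds
\begin{equation}\label{mills}
 0<\ell''<1,\qquad \ell(t)+\mu(t)^2\le C(1+t^2),\qquad \ell(t)+\mu(t)+\ell''(t)\le Ce^{-2t}\ \ (t\ge0).
\end{equation}
For $G\subseteq[n]$, define
\[
 \Lambda(G):=\inf_wL(A_Gw),\qquad \hR(G):=|G|+\Lambda(G)/\ln n .
\]
In particular $\hR(\emptyset)=\cR(\emptyset)$. We call $G$ \emph{separable} if $A_Gw>0$ for some $w$.

\begin{lemma}\label{sep}
Almost surely, $\so$ is the least size of a separable set. Separable sets have $\Lambda(G)=0$. For all other sets the infimum is attained and $\Lambda(G)\ge\ln2$.
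\end{lemma}
\begin{proof}
Almost surely all square submatrices of $A$ are nonsingular. If $w\ne0$ and $A_Gw\ge0$, then fewer than $|G|$ rows give equality and these rows are independent. A small perturbation of $w$ therefore gives $A_Gw>0$, which proves the first claim. It also shows that $w\mapsto L(A_Gw)$ is coercive when $G$ is not separable. In that case $A_Gw$ always has a nonpositive entry. For a separable set, scale $w$ to infinity.
\end{proof}

\subsection{Properties of the approximation ratio}

Write $r(t):=\varphi(t)/[\Psi(t)\Psi(-t)]=\mu(t)+\mu(-t)$ and $\psi:=\varphi r$.

\begin{lemma}\label{curve}
\begin{itemize}
\item[(i)] $I$ is increasing and concave, $2J_0(\tau)=\E\psi(U_\tau)$, and $c\sqrt\tau\le J_0(\tau)\le I(\tau)\le C\sqrt\tau$.
\item[(ii)] $J_\theta$ is continuous and strictly increasing, and $I-J_\theta$ is nonnegative and nondecreasing. For $\theta\le\theta'<1$, we have $J_\theta\le J_{\theta'}\le\frac{1-\theta}{1-\theta'}J_\theta$.
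\item[(iii)] $\varrho(\kappa,\theta)$ is uniformly continuous in $\ln\kappa$, is at least $1$ for $\kappa\ge1/\ln2$, and tends to $1+\sqrt{1-\theta}$ as $\kappa\to\infty$.
\item[(iv)] $\varrho(\kappa,0)$ equals $\kappa\ln2$ for $\kappa\le\pi$ and is nonincreasing for $\kappa\ge\pi$. Hence $\varrho(\kappa,\theta)\le\varrho(\kappa,0)\le\pi\ln2$.
\end{itemize}
\end{lemma}
\begin{proof}
Comparing derivatives and values at $t=0$ verifies that
\[
 \Psi(t)\Psi(-t)=\frac1\pi\int_0^1\frac{e^{-t^2(1+y^2)/2}}{1+y^2}\,dy .
\]
Hence $r'(t)=ta(t)r(t)$, where $a(t)\in(0,1)$ is the mean of $y^2$ under the density on $[0,1]$ proportional to $e^{-t^2y^2/2}/(1+y^2)$. On $t>0$, therefore, $r$ increases and $\psi'=-t(1-a)\psi<0$.

{\bf(i)} Let $B$ be a Brownian motion. Apply It\^o's formula to the binary entropy of the martingale $\Psi(B_t/\sqrt{1-t})$, and put $\tau=1-t$. With $Z\sim N(0,1)$, this gives
\[
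 \tau I'(\tau)=\tfrac12\E\psi(U_\tau)=\sqrt{\tau/(8\pi)}\ \E\,r(\sqrt{1-\tau}\,Z).
\]
The last expectation is nonincreasing in $\tau$ and lies between $r(0)$ and $\E r(Z)<\infty$. This proves (i), and shows that $I(\tau)/\sqrt\tau$ has a positive limit at $0$.

{\bf(ii)} $J_0$ is strictly increasing because $\psi$ decreases in $|t|$. The formula
\[
 J_\theta(\tau)=\int_0^1\frac{J_0((1-\theta y)\tau)}{1-\theta y}\,dy
\]
gives the first claim and the upper bound on $J_{\theta'}$. Concavity gives $J_\theta\le J_{\theta'}\le J_1=I$. For $0<\theta<1$, the derivative of $I-J_\theta$ is $\frac{1-\theta}{\theta}[I'((1-\theta)\tau)-I'(\tau)]\ge0$. The case $\theta=0$ follows by a limit.

{\bf(iii)} Either $\tau(\kappa,\theta)=1$ and $\varrho=\kappa\ln2$, or $\varrho=I/J_\theta\ge1$ evaluated at $\tau(\kappa,\theta)$. This point tends to $0$ as $\kappa\to\infty$, so the limit follows from $I(\tau)\sim C\sqrt\tau$. A continuous function of $\ln\kappa$ with finite limits at both ends is uniformly continuous.

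{\bf(iv)} We have $I(1)=\ln2$ and $J_0(1)=1/\pi$, so it suffices to show that $I/J_0$ is nondecreasing. On $t>0$ the function $a$ decreases. The function $t^2a(t)$ increases, because $z=ty$ has density proportional to $e^{-z^2/2}(1+z^2/t^2)^{-1}$ on $[0,t]$, a family with increasing likelihood ratio. Consequently
\[
 \frac{r(ty)}{r(t)}=\exp\Big(-\int_y^1(tz)^2a(tz)\frac{dz}{z}\Big)
\]
decreases in $t$ for $y\in(0,1)$. Since $h'(t)=-\varphi(t)\int_0^tr$, the quotient
\[
 \frac{h'(t)}{\psi'(t)}=\frac1{1-a(t)}\int_0^1\frac{r(ty)}{r(t)}\,dy
\]
decreases. So does $h(t)/\psi(t)$, which is its average over $[t,\infty)$ with weight $-\psi'$. Finally, $I/(2J_0)$ is the mean of $h/\psi$ under the density on $t>0$ proportional to $\psi(t)e^{-\tau t^2/(2-2\tau)}$. This law decreases stochastically as $\tau$ grows.
\end{proof}

\subsection{A concentration inequality}

Fix $S$ with $\tau=\tau_S>0$. For a generic measurement $(\phi,\varepsilon,b)$, put
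\[
 U:=\langle\phi,x^\circ_S\rangle/\sqrt\tau,\qquad \xi:=(\langle\phi,x^\circ-x_S^\circ\rangle+\varepsilon)/\sqrt\tau .
\]
Then $U$ has the law of $U_\tau$, $\xi\sim N(0,1)$ is independent of $U$, and $b={\rm sgn}(U+\xi)$. The vector $u^S:=Ax_S^\circ/\sqrt\tau$ consists of $m$ independent copies of $bU$.

Let $\xi'$ be a linear form in the entries of $\phi$ outside $S$, with variance at most $1$. Conditioning on $U$ gives
\begin{equation}\label{means}
 \E\ell(bU)=I(\tau),\qquad \E\mu(bU)^2=2J_0(\tau),\qquad \E[\mu(bU)b\xi']=2J_0(\tau)\E[\xi\xi'].
\end{equation}
Put $\zeta:=|\xi|+|\xi'|$. We call a function $X$ of $(U,\xi,\xi')$ \emph{local} if
\[
 |X|\le K_0(1+\zeta^2)e^{-(|U|-\zeta)_+}
\]
for a constant $K_0$. Note that $bU=|U|$ whenever $|U|>\zeta$. By \eqref{mills}, the suprema of $\ell(t)$, $\mu(t)^2$ and $\ell''(t)\xi'^2$ over $|t-bU|\le|\xi'|$ are therefore local.

\begin{lemma}\label{bern}
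If $X$ is local, then $\E|X|\le C\sqrt\tau$, and independent copies of $X$ satisfy
\[
 \PP\Big(\Big|\sum_{j=1}^mX_j-m\E X\Big|\ge t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{m\sqrt\tau},\,t\Big\}\Big).
\]
Here $c$ and $C$ depend only on $K_0$.
\end{lemma}
\begin{proof}
For $\tau\le1/2$, the density of $U$ is at most $\sqrt\tau$. Hence $\E[e^{-(|U|-\zeta)_+}\,|\,\zeta]\le2\sqrt\tau(1+\zeta)$, and this bound is trivial for $\tau>1/2$. Since $\zeta$ has Gaussian tails, $\E|X|+\E[X^2e^{c|X|}]\le C\sqrt\tau$. Now apply Bernstein's inequality.
\end{proof}

\section{Optimal values of the models \eqref{model} and \eqref{reg}}

This section compares the computable criterion $\hR$ with $\cR$, and shows that any set $G$ can be completed to a separable set of size about $\hR(G)$.

\subsection{Uniform estimates of the probit loss}

\begin{lemma}\label{upper}
W.h.p., every $S\subseteq S^*$ satisfies $\hR(S)\le(1+C\eta)\cR(S)$. If moreover $\tau=\tau_S>0$, write
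\[
 F=S^*\backslash S,\qquad \nu=\|x_F^\circ\|^2/\tau,\qquad v=Ax_F^\circ/\sqrt\tau,\qquad \Omega=m\sqrt\tau+R\ln n .
\]
Then, on the same event,
\begin{gather*}
 L(u^S)\le mI(\tau)+\eta\Omega,\qquad \|\mu(u^S)\|^2\le2mJ_0(\tau)+\eta\Omega,\\
 L(u^S+\sqrt\eta\,v)\le mI(\tau)-2\sqrt\eta\,\nu mJ_0(\tau)+C\eta\Omega .
\end{gather*}
\end{lemma}
\begin{proof}
Take $\xi'=\langle\phi,x_F^\circ\rangle/\sqrt\tau$, so that $\E[\xi\xi']=\nu$. By Taylor's formula, \eqref{means} and the locality of the remainder,
\[
 \E\ell(bU+\sqrt\eta\,b\xi')\le I(\tau)-2\sqrt\eta\,\nu J_0(\tau)+C\eta\sqrt\tau .
\]
By Lemma \ref{bern} with $t=\eta\Omega$, each of the three inequalities fails with probability at most $2e^{-c\eta^2R\ln n}$. There are at most $2^R$ sets $S$. The bound on $\hR(S)$ follows from $\Lambda(S)\le L(u^S)$ and $\Omega\le C\cR(S)\ln n$. If $\tau_S=0$, then $S$ is separable and the bound is trivial.
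\end{proof}

The next lemma is proved by bounding a Shtarkov sum \cite{Sh87}. We restrict the sum to the rows near the boundary, so that no factor $\ln m$ appears.

\begin{lemma}\label{lower}
W.h.p., for all $G\subseteq[n]$, all $w$, and all $E\subseteq[m]$ with $|E|\le\alpha m\sqrt{\tau_G}$,
\begin{equation}\label{count}
 \sum_{j\notin E}\ell((A_Gw)_j)\ge(1-\eta)mI(\tau_G)-\big(|G\backslash T|+\eta|G|+\eta\big)\ln n .
\end{equation}
In particular, $\hR(G)\ge(1-3\eta)\cR(G\cap T)$ for all $G$.
\end{lemma}
\begin{proof}
Put $S=G\cap T$, $\tau=\tau_S=\tau_G$ and $M=m\sqrt\tau$. We may assume $mI(\tau)\ge\eta(|G|+1)\ln n$, since otherwise \eqref{count} is trivial.

Choose $K=K(\eta)$ such that $\E[h(U_t);|U_t|>K]\le\eta I(t)/4$ for all $t\in(0,1]$. This is possible because the left side is at most $\sqrt t\int_{|y|>K}h(y)\,dy$ for $t\le1/2$, and at most $h(K)$ always. Let $B=\{j\,|\,|U_j|\le K\}$ and $N=|B|$. By Lemma \ref{bern},
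\begin{equation}\label{band}
 N\le C_\eta M\quad{\rm and}\quad \sum_{j\in B}\ell(b_jU_j)\ge(1-\eta/2)mI(\tau),
\end{equation}
except with probability $4n^{-c_\eta(|S|+1)}$. These events depend on $G$ only through $S$. The sum of their failure probabilities over $S\subseteq T$ tends to $0$ if $\alpha<c_\eta$.

Condition on $\Phi_G$. The signs indexed by $B$ then have the law $p(y)=\prod_{j\in B}\Psi(y_jU_j)$. Define
\[
 \bar p(y):=\sup_{w,E}\prod_{j\in B\backslash E}\Psi(y_j(\Phi_Gw)_j),\qquad Z:=\sum_{y\in\{\pm1\}^B}\bar p(y),
\]
so that the conditional mean of $\bar p(b_B)/p(b_B)$ is $Z$.

To bound $Z$, fix an integer $Q\ge2$. Classify $w$ by the truth values of the affine conditions $\Psi((\Phi_Gw)_j)>i/Q$, for $j\in B$ and $0<i<Q$. By Sauer's lemma, the number of classes is at most
\[
 \sum_{i\le|G|}\binom{NQ}{i}\le Q^{2|G|}(1+Q^{-2})^{NQ}.
\]
On one class, the suprema of $\Psi((\Phi_Gw)_j)$ and of $\Psi(-(\Phi_Gw)_j)$ add up to at most $1+1/Q$. An omitted row contributes a factor $2$. The sum of $2^{|E|}$ over the admissible $E\subseteq B$ is at most $Q^{\alpha M}(1+2/Q)^N$. Therefore
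\[
 \ln Z\le4N/Q+(2|G|+\alpha M)\ln Q .
\]
Choose first $Q=Q(\eta)$ large and then $\alpha$ small. On \eqref{band} and for large $n$, we get $\ln Z\le\frac\eta2mI(\tau)+\frac\eta2|G|\ln n$.

By Markov's inequality, $\bar p(b_B)/p(b_B)\le Zn^{|G\backslash T|+\eta(|G|+1)/2}$ for all these $G$, except with probability
\[
 \sum_Gn^{-|G\backslash T|-\eta(|G|+1)/2}\le n^{-\eta/2}(1+n^{-1})^n(1+n^{-\eta/2})^{|T|}\to0 .
\]
The left side of \eqref{count} is at least $-\ln\bar p(b_B)$, so \eqref{count} follows from \eqref{band}. With $E=\emptyset$ it gives $(1+\eta)\hR(G)\ge(1-\eta)\cR(S)-\eta$, and $\cR(S)\ge1$ yields the last claim.
\end{proof}

\subsection{Gain of one column}

W.-K. Chen \cite[Theorem 1]{Ch23} proved the following. If $g$ is a standard Gaussian vector and $V$ is convex with $\E e^{tV(g)}<\infty$ for all $t>0$, then $t\mapsto t^{-1}\ln\E e^{tV(g)}$ is convex. A nonnegative finite convex function is an increasing limit of nonnegative Lipschitz convex ones, so convexity on $t<0$ holds for every such function. We combine this with the change of measure familiar from importance sampling \cite{CD18}.

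\begin{lemma}\label{column}
Let $u\in\mathbb{R}^m$, $g\sim N(0,I)$ and $0<k<L(u)$. There exists $\beta>0$ such that
\[
 \PP\Big(L\big(\sqrt{1+\beta^2}\,u+\beta g\big)\le L(u)-k+2\sqrt k\Big)\ge\tfrac12e^{-k-2\sqrt k}.
\]
\end{lemma}
\begin{proof}
Put $V=L(\sqrt{1+\beta^2}\,u+\beta g)$ and $f=L(u)-V$. Since $\E\Psi(\sqrt{1+\beta^2}\,u_j+\beta g_j)=\Psi(u_j)$, we have $\E e^f=1$. Let $\widetilde\PP=e^f\PP$. Then
\[
 \widetilde\E f=L(u)-e^{L(u)}\E[Ve^{-V}]
\]
is continuous in $\beta$ and vanishes at $\beta=0$. It tends to $L(u)$ as $\beta\to\infty$, because almost surely $V$ tends to $0$ or to $\infty$. Choose $\beta$ with $\widetilde\E f=k$.

By Chen's theorem, $\chi(p):=p^{-1}\ln\E e^{pf}$ is concave on $p>0$. Differentiate $p\chi(p)$ at $p=1$, where $\chi(1)=0$. This gives $\chi'(1)=k$ and
\[
 \widetilde{\rm Var}(f)=2\chi'(1)+\chi''(1)\le2k .
\]
By Chebyshev's inequality, the event $|f-k|\le2\sqrt k$ has $\widetilde\PP$-probability at least $1/2$. On this event $e^{-f}\ge e^{-k-2\sqrt k}$.
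\end{proof}

\emph{Forward selection} enlarges a nonseparable set $G$ by an index $i$ that minimizes $\Lambda(G\cup\{i\})$, and repeats this until $G$ is separable.

\begin{proposition}\label{forward}
W.h.p., forward selection started from any $G$ with $\hR(G)\le3R$ stops at a separable set of size at most $\hR(G)/(1-2\eta)+1$.
\end{proposition}
\begin{proof}
Fix $G$ with $|G|\le n^{\eta/4}$, and condition on $\Phi_{G\cup T}$ and $\varepsilon$. At least $n/2$ columns of $A$ lie outside $G\cup T$, and they are independent standard Gaussian vectors. Suppose that $G$ is not separable. Let $u$ minimize $L$ over the range of $A_G$, and put $k=(1-\eta)\ln n$.

If $L(u)\le k$, each of these columns satisfies $u+A_i>0$ with probability $e^{-L(u)}\ge n^{\eta-1}$. If $L(u)>k$, we apply Lemma \ref{column}. In both cases, some $i$ has
\[
 \Lambda(G\cup\{i\})\le\big(\Lambda(G)-(1-2\eta)\ln n\big)_+,
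\]
except with probability $\exp(-n^{\eta/2})$. There are at most $(n+1)^{n^{\eta/4}}$ sets $G$, so w.h.p.\ this holds for all of them. Iterating gives the claim, since the sets encountered have size at most $4R\le n^{\eta/4}$.
\end{proof}

\subsection{Optimal values}

\begin{proposition}\label{value}
\begin{itemize}
\item[(i)] W.h.p., $(1-C\eta)R\le\so\le(1+C\eta)R$.
\item[(ii)] If $\kappa$ is bounded and $0<\lambda=o(\ln n)$, then w.h.p.\ $(1-C\eta)R\le\mathcal{F}^*/\lambda\le\so$.
\end{itemize}
\end{proposition}
\begin{proof}
{\bf(i)} A separable set has $|G|=\hR(G)\ge(1-3\eta)R$ by Lemma \ref{lower}. For the upper bound, apply Proposition \ref{forward} to $S^*$ and use Lemma \ref{upper}.

{\bf(ii)} A feasible point of \eqref{model} has zero loss, which gives the upper bound. Let $\kappa\le\bar\kappa$ and $\epsilon=\alpha\eta/(2\bar\kappa)$. We claim that for a small constant $t>0$, w.h.p.\ every unit vector $x$ with $\|x\|_0\le R$ has fewer than $\epsilon m$ indices $j$ with $|(Ax)_j|\le t$.

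Since $R\ln n\le m$, there are at most $e^m$ supports $G$ of size $\lfloor R\rfloor$, and w.h.p.\ $\|\Phi_G\|\le4\sqrt m$ for all of them. Fix a $t$-net of the unit sphere on each support. If the claim fails, some net point $x'$ and some set of $\lceil\epsilon m\rceil$ rows satisfy $\sum_j\langle\phi_j,x'\rangle^2\le25t^2m$. This has probability at most $(2e)^m(3/t)^R(Ct/\sqrt\epsilon)^{\epsilon m}$, which tends to $0$ for small $t$ because $R=o(m)$.

Now let $x$ be a unit vector with support $G$ and $\mathcal{F}(x)\le\lambda R$. Then $|G|\le R$, and at most $\lambda R/\vartheta(-t)=o(m)$ entries of $Ax$ lie below $-t$. So $E:=\{j\,|\,(Ax)_j\le0\}$ has at most $2\epsilon m$ elements.

If $\sqrt{\tau_G}\ge\eta/\bar\kappa$, we may use this $E$ in \eqref{count}, with $w$ a multiple of $x$ tending to infinity. The left side tends to $0$, which gives $|G|\ge(1-3\eta)R$. Otherwise $mI(\tau_G)\le C\eta R\ln n$, and $|G|\ge\cR(G)-C\eta R\ge(1-C\eta)R$. In both cases $\mathcal{F}(x)\ge(1-C\eta)\lambda R$.
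\end{proof}

\section{Screening and selection for solving \eqref{model}}

Forward selection pays one coordinate for every $\ln n$ nats. We precede it by a search for the coordinates that are worth more.

\begin{algorithm}[H]
\caption{\label{alg}{\bf(Screening, exchange and forward selection)}}
\textbf{Initialization:} Choose $\eta\in(0,1)$ and an integer $D\ge0$. Set $S=\emptyset$.
\begin{itemize}
\item[{\bf1.}] \textbf{While} $S$ is not separable, let $\widehat u$ minimize $L$ over the range of $A_S$, put $\widehat q=\mu(\widehat u)$, and add to $S$ every $i$ with
\[
 |\langle\widehat q,A_i\rangle|>(1+2\eta)\sqrt{2\ln n}\,\|\widehat q\|.
\]
Leave the loop if there is no such $i$. After the loop, let $G$ be whichever of $S$ and $\emptyset$ has the smaller value of $\hR$.
\item[{\bf2.}] (Skipped if $D=0$.) \textbf{While} some $G'$ has $|G'\backslash G|\le D$ and $\hR(G')\le\hR(G)-1$, replace $G$ by $G'$.
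\item[{\bf3.}] Run forward selection from $G$. Return a unit vector $\widehat x$ supported on the final set with $A\widehat x>0$, or report failure if $[n]$ is reached and is not separable.
\end{itemize}
\end{algorithm}

\begin{remark}
We count a linear feasibility test and the convex minimization defining $\Lambda(G)$ as polynomial-time subroutines. Only finite accuracy is needed. Steps 2 and 3 tolerate an additive error $1/10$ in $\Lambda$. In Step 1, an objective error $(mn)^{-2}$ changes $\widehat q$ by $O(1/(mn))$, because $\nabla L$ is $1$-Lipschitz. Since $\|\widehat q\|\ge\mu(0)$, the normalized correlations change by $o(1)$, and the analysis leaves room for this.
\end{remark}

Steps 1 and 2 both lead to an inequality of the following form.

\begin{lemma}\label{stuck}
Suppose that $e>0$ and $\kappa J_\theta(\tau_S)+|S|/R\le1+e$. Then
\[
 \min\{\cR(S),\cR(\emptyset)\}\le(1+e)\,\varrho\big(\kappa/(1+e),\theta\big)\,R .
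\]
\end{lemma}
\begin{proof}
Let $\tau'=\tau(\kappa/(1+e),\theta)$, so that the right side is $\kappa I(\tau')R$. If $\tau'=1$, this equals $\cR(\emptyset)$. Otherwise $\kappa J_\theta(\tau')=1+e$ and $\tau_S\le\tau'$. By Lemma \ref{curve} (ii),
\[
 \cR(S)/R=|S|/R+\kappa J_\theta(\tau_S)+\kappa(I-J_\theta)(\tau_S)\le\kappa J_\theta(\tau')+\kappa(I-J_\theta)(\tau')=\kappa I(\tau').
\]
\end{proof}

\subsection{Analysis of the screening step}

\begin{lemma}\label{step1}
W.h.p., the final set $S$ of Step 1 is contained in $S^*$, and either it is separable or
\[
 \kappa J_0(\tau_S)+|S|/R\le1+C\sqrt\eta .
\]
\end{lemma}
\begin{proof}
We first prove the inclusion. Consider the run in which only indices of $S^*$ may be added. It produces at most $R+1$ unit vectors $z=\widehat q/\|\widehat q\|$, all determined by $(b,\Phi_{S^*})$. It suffices to show that no $i\notin S^*$ passes the test against any of them, for then the true run coincides with the restricted one.

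Condition on $(b,\Phi_{S^*})$. If $i\notin T$, then $\langle z,A_i\rangle\sim N(0,1)$, and $i$ passes with probability at most $2n^{-1-4\eta}$.

Let $i\in T\backslash S^*$. Put $a=x_i^\circ/\sqrt{\tau^*}$, $u^*=u^{S^*}$ and $q^*=\mu(u^*)$. Then $A_{ji}=ab_j\xi_j+\sqrt{1-a^2}\,g_j$, where all the variables $b_j\xi_j$ and $g_j$ are independent. Here $g_j$ is standard normal, and $b_j\xi_j$ is a standard normal variable conditioned to exceed $-u_j^*$. By the concavity of $\ln\Psi$,
\[
 \E e^{tb_j\xi_j}=e^{t^2/2}\,\Psi(u_j^*+t)/\Psi(u_j^*)\le e^{t^2/2+tq_j^*}.
\]
Thus $\langle z,A_i\rangle$ is $1$-sub-Gaussian about a center of modulus at most $|a|\|q^*\|$.

The minimality of $S^*$ and the concavity of $I$ give
\[
 a^2mJ_0(\tau^*)\le m\big[I(\tau^*)-I(\tau^*-(x_i^\circ)^2)\big]\le\ln n .
\]
By Lemma \ref{bern}, w.h.p.\ $\|q^*\|^2\le(2+\eta)mJ_0(\tau^*)+\eta\ln n$. On this event $|a|\|q^*\|\le(1+\eta)\sqrt{2\ln n}$ for all such $i$, and each passes with probability at most $2n^{-\eta^2}$. The total failure probability is at most $2(R+1)(n^{-4\eta}+n^{\alpha-\eta^2})+o(1)$, which tends to $0$.

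Now suppose that the final $S$ is not separable. Then $\tau=\tau_S>0$. We use the notation of Lemma \ref{upper}, and write $u=u^S$, $I=I(\tau)$ and $J_0=J_0(\tau)$. Lemma \ref{lower} gives $L(\widehat u)\ge mI-C\eta\Omega$. The optimality of $\widehat u$ gives $A_S^{\mathbb{T}}\widehat q=0$, so $\widehat q$ is orthogonal to $u-\widehat u$. Since $L$ is convex with a $1$-Lipschitz gradient,
\[
 \tfrac12\|\widehat q-\mu(u)\|^2\le L(u)-L(\widehat u)\le C\eta\Omega,\quad{\rm whence}\quad \|\widehat q\|^2\le2mJ_0+C\sqrt\eta\,\Omega .
\]
Convexity also gives $L(u+\sqrt\eta\,v)\ge L(\widehat u)-\sqrt\eta\langle\widehat q,v\rangle$. By Lemma \ref{upper},
\[
 \langle\widehat q,v\rangle\ge2\nu mJ_0-C\sqrt\eta\,\Omega .
\]
On the other hand, no index passes the test, and $\|x_F^\circ\|_1\le\sqrt{|F|\nu\tau}$. Therefore
\[
 \langle\widehat q,v\rangle\le(1+2\eta)\sqrt{2|F|\ln n}\cdot\sqrt\nu\,\|\widehat q\|\le(1+2\eta)^2|F|\ln n+\tfrac12\nu\|\widehat q\|^2 .
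\]
The last three displays yield $\nu mJ_0\le|F|\ln n+C\sqrt\eta\,\Omega$. Since $\tau^*=(1-\nu)\tau$, concavity gives $(1-\nu)J_0\le(1-\nu)I\le I(\tau^*)$. Adding the two bounds, we obtain
\[
 mJ_0\le(R-|S|)\ln n+C\sqrt\eta\,\Omega .
\]
As $m\sqrt\tau\le CmJ_0$, this forces $\Omega\le CR\ln n$ for small $\eta$. Dividing by $R\ln n$ completes the proof.
\end{proof}

\subsection{Analysis of the exchange step}

\begin{lemma}\label{step2}
Let $\theta\in(0,1]$ and $D\ge\theta R$. W.h.p., if Step 2 ends at a set $G$ with $\hR(G)\le3R$, then $S:=G\cap S^*$ satisfies $\hR(G)\le\cR(S)+C\eta R$, and
\[
 {\rm either}\quad\cR(S)\le(1+C\eta)R\quad{\rm or}\quad\kappa J_\theta(\tau_S)+|S|/R\le1+C\eta .
\]
\end{lemma}
\begin{proof}
Let $X=(G\cap T)\backslash S^*$. Since $I$ is concave and $\tau_S\ge\tau^*$,
\[
 \cR(G\cap T)-\cR(S)\ge\cR(S^*\cup X)-\cR(S^*)\ge0 .
\]
Let $F=S^*\backslash S$. For each $F'\subseteq F$ with $|F'|\le D$, the set $S\cup F'$ is an admissible move from $G$. Lemmas \ref{upper} and \ref{lower} therefore give
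\[
 (1-3\eta)\cR(S)\le\hR(G)\le(1+C\eta)\cR(S\cup F')+1 .
\]
In particular $\cR(S)\le CR$, and so $\cR(S\cup F')\le CR$. Taking $F'=\emptyset$ proves the first claim. In general,
\begin{equation}\label{nomove}
 \cR(S)\le\cR(S\cup F')+C\eta R .
\end{equation}

Put $d=\lceil\theta R\rceil\le D$. If $|F|\le d$, take $F'=F$ to obtain the first alternative. Otherwise $\tau=\tau_S>0$, and we write
\[
 \theta'=d/R,\qquad a=|F|/R,\qquad \nu=\|x_F^\circ\|^2/\tau,\qquad g(y)=\kappa[I(\tau)-I((1-y)\tau)].
\]
The function $g$ is convex and increasing on $[0,1]$, with $g(0)=0$. Also $\gamma:=g(\theta')/\theta'\ge\kappa J_\theta(\tau)$. Comparing the slopes of $g$ over $[\nu,1]$ and over $[0,\theta']$, and using $R=\cR(S^*)$, we get
\begin{equation}\label{slopes}
 1-|S|/R=a+g(1)-g(\nu)\ge a+(1-\nu)\gamma .
\end{equation}

If $\nu<a$, then \eqref{slopes} gives $(1-\nu)\gamma\le1-|S|/R-\nu\le(1-\nu)(1-|S|/R)$, as required. If $\nu\ge a$, let $F'$ index the $d$ largest entries of $|x_F^\circ|$. Then $\|x_{F'}^\circ\|^2/\tau\ge\nu\theta'/a$. By convexity and \eqref{nomove},
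\[
 (\nu/a)\theta'\gamma\le g(\nu\theta'/a)\le\theta'+C\eta .
\]
Hence $\nu\gamma\le a+C\eta/\theta$, and adding this to \eqref{slopes} gives the second alternative.
\end{proof}

\begin{theorem}\label{main}
Fix $\theta\in[0,1]$ and $\delta>0$. There exist $\eta,\alpha>0$ such that, under \eqref{H}, Algorithm \ref{alg} with $D\ge\theta R$ returns w.h.p.\ a feasible point $\widehat x$ of \eqref{model} with
\[
 \|\widehat x\|_0\le\big(\varrho(\kappa,\theta)+\delta\big)\,\so .
\]
For $D=0$ the running time is polynomial in $m$ and $n$. For $D\ge1$ it is w.h.p.\ at most $(n+1)^D8^R\,{\rm poly}(m,n)$.
\end{theorem}
\begin{proof}
If Step 1 ends at a separable $S\subseteq S^*$, then $\hR(S)=|S|\le R$. Otherwise we apply Lemmas \ref{step1}, \ref{stuck} and \ref{upper}. In view of Lemma \ref{curve} (iii), for small $\eta$ the set $G$ produced by Step 1 satisfies
\[
 \hR(G)\le(\varrho(\kappa,0)+\delta/2)R,\qquad \hR(G)\le3R,\qquad \hR(G)\le\cR(\emptyset).
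\]
Step 2 only decreases $\hR$, so these bounds persist. In particular it makes at most $3R$ moves, and $|G|\le3R$ throughout. Each move examines at most $(n+1)^D2^{3R}$ sets, which gives the running time.

If $\theta>0$, Lemmas \ref{step2}, \ref{stuck} and \ref{curve} (iii) show that Step 2 ends with $\hR(G)\le(\varrho(\kappa,\theta)+\delta/2)R$. For $\theta=0$ we already have this bound. Propositions \ref{forward} and \ref{value} (i) now give the result, after decreasing $\eta$ if necessary.
\end{proof}

\section{A matching low-degree lower bound}

Fix $\theta\in[0,1)$ and an integer $s$, and put $k=s-1$. In this section we define
\[
 \kappa:=\frac{m}{s\ln n},\qquad \tau:=\tau\Big(\frac{\kappa}{1-4\eta},\theta\Big),\qquad \theta_1:=\theta+\eta(1-\theta).
\]
Consider the following two laws of $(\Phi,b)$, both instances of \eqref{obs}.
\begin{itemize}
\item Under $\PP$, there is no noise and $x^\circ=\sqrt{1-\tau}\,e^1+\sqrt{\tau/k}\sum_{i\in H}e^i$. Here $e^i$ is the $i$th unit vector and $H$ is a uniformly random $k$-subset of $\{2,\ldots,n\}$. We write $\PP_H$ for the law given $H$.
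\item Under $\QQ$, we have $x^\circ=\sqrt{1-\tau}\,e^1$ and $\varpi^2=\tau$.
\end{itemize}
The task is thus to tell a sparse tail of the signal from noise of the same variance.

Put $Y=(b,\Phi_1)$. A function has \emph{column degree} at most $D$ if it is a sum of functions in $L^2(\QQ)$, each depending on $Y$ and on at most $D$ further columns of $\Phi$. Every polynomial of degree at most $D$ in the entries of $(\Phi,b)$ has this property.

\begin{theorem}\label{hard}
Fix $\theta\in[0,1)$ and $\delta>0$. There exist $\eta,\alpha>0$ such that the following hold whenever $s\to\infty$, $3s\le n^\alpha$ and $\kappa\ge1/\ln2$.
\begin{itemize}
\item[(i)] W.h.p., $(1-\delta)s\le\so\le s$ under $\PP$, and $\so\ge(\varrho(\kappa,\theta)-\delta)s$ under $\QQ$.
\item[(ii)] Uniformly over all $f$ of column degree at most $D=\theta_1k$,
\[
 |\E_\PP f-\E_\QQ f|\le o(1)\big({\rm Var}_\PP f+{\rm Var}_\QQ f\big)^{1/2}.
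\]
\end{itemize}
\end{theorem}
\begin{proof}
{\bf(i)} We have $\kappa I(\tau)=(1-4\eta)\varrho(\kappa/(1-4\eta),\theta)$. By Lemma \ref{curve}, this number lies in $[1-4\eta,\pi\ln2]$, and it exceeds $\varrho(\kappa,\theta)-\delta/2$ for small $\eta$. Under $\QQ$, we have $\kappa I(\tau)s\le R\le\kappa I(\tau)s+1$.

Under $\PP_H$, a set $S$ with $|S\cap H|=d$ has $\cR(S)\ge d+s\kappa I((1-d/k)\tau)$. The right side is concave in $d$, so
\[
 s\ge R\ge\min\{k,s\kappa I(\tau)\}\ge(1-5\eta)s .
\]
Also $x^\circ$ itself is feasible for \eqref{model}. Now apply Proposition \ref{value} (i) to both laws.

{\bf(ii)} The law of $Y$ is the same under $\PP_H$ and $\QQ$. Let $F\subseteq H$ with $1\le d=|F|\le D$. Put
\[
 \beta=\sqrt{d/(k-d)},\qquad g_j=d^{-1/2}\sum_{i\in F}\Phi_{ji},\qquad U_j=\sqrt{(1-\tau)/\tau}\,\Phi_{j1}.
\]
The density of $(Y,\Phi_F)$ under $\PP_H$ with respect to its law under $\QQ$ is
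\[
 W_F=\exp\Big(\sum_{j=1}^mX_j\Big),\qquad X_j=\ell(b_jU_j)-\ell\big(b_j(\sqrt{1+\beta^2}\,U_j+\beta g_j)\big).
\]
By Lemma \ref{curve} (ii), $\kappa J_{\theta_1}(\tau)\le(1-4\eta)/(1-\eta)\le1-3\eta$. Apply \eqref{means} to $\{1\}$ and to $\{1\}\cup F$. For large $s$ we obtain
\begin{equation}\label{KL}
 \E_{\PP_H}\ln W_F=m\big[I(\tau)-I((1-d/k)\tau)\big]\le m\frac dkJ_{\theta_1}(\tau)\le(1-2\eta)\,d\ln n .
\end{equation}

We claim that $X/\beta$ is local, with $S=\{1\}$ and $\xi'=g$. Indeed $\beta\le C$, and the two arguments of $\ell$ differ by at most $\beta(|U|+|g|)$. Both arguments are at least $|U|-\zeta$ if $|U|>\zeta$, and at least $-C\zeta$ otherwise. The claim follows from the mean value theorem and \eqref{mills}.

Moreover, $m\sqrt\tau\le CmJ_\theta(\tau)\le Cs\ln n$ and $\beta^2\le Cd/s$. Lemma \ref{bern} with $t=\eta d\ln n/\beta$, together with \eqref{KL}, gives
\[
 \PP_H\big(W_F>n^{(1-\eta)d}\big)\le2n^{-c\eta^2d}.
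\]
There are at most $n^{\alpha d}$ subsets of $H$ of size $d$. Hence the event
\[
 \mathcal{E}:=\big\{W_F\le n^{(1-\eta)|F|}\ \ {\rm for\ all}\ F\subseteq H\ {\rm with}\ 1\le|F|\le D\big\}
\]
has probability $1-o(1)$. Given $H$, it depends only on $(Y,\Phi_H)$.

We may assume $\E_\QQ f=0$. Under $\QQ$, the columns $\Phi_2,\ldots,\Phi_n$ are independent of each other and of $Y$. So $f$ has an orthogonal Efron--Stein decomposition $f=\sum_{|F|\le D}f_F$, where $f_F$ depends on $(Y,\Phi_F)$ and has mean zero in each column of $F$. Let $\|\cdot\|$ denote the norm of $L^2(\QQ)$.

If $F\not\subseteq H$, integrating over a column in $F\backslash H$ shows that $\E_{\PP_H}[f_F1_{\mathcal{E}}]=0$. If $\emptyset\ne F\subseteq H$, then $\E_\QQ W_F=1$ and the Cauchy--Schwarz inequality give
\[
 \big|\E_{\PP_H}[f_F1_{\mathcal{E}}]\big|\le\E_\QQ\big[|f_F|\,W_F\,1\{W_F\le n^{(1-\eta)|F|}\}\big]\le n^{(1-\eta)|F|/2}\|f_F\|.
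\]
Finally $\E_\PP f_\emptyset=0$, so $|\E_\PP[f_\emptyset1_{\mathcal{E}}]|\le\PP(\mathcal{E}^c)^{1/2}\|f_\emptyset\|$.

A given $F$ lies in $H$ with probability at most $(k/(n-1))^{|F|}$. Averaging over $H$ and applying the Cauchy--Schwarz inequality once more, we get
\[
 \big|\E_\PP[f1_{\mathcal{E}}]\big|\le\|f\|\Big(\PP(\mathcal{E}^c)+\sum_{d\ge1}\Big(\frac{k^2n^{1-\eta}}{n-1}\Big)^d\Big)^{1/2}=o(1)\|f\|,
\]
provided $2\alpha<\eta$. On the complement,
\[
 \big|\E_\PP[f1_{\mathcal{E}^c}]\big|\le\PP(\mathcal{E}^c)^{1/2}\big(({\rm Var}_\PP f)^{1/2}+|\E_\PP f|\big).
\]
Adding the two bounds and absorbing the last term proves (ii).
\end{proof}

\begin{remark}
Suppose that an algorithm attains the ratio $\varrho(\kappa,\theta)-2\delta$ w.h.p.\ under $\PP$. Run it, and accept $\PP$ if the output is feasible and has at most $(\varrho(\kappa,\theta)-2\delta)s$ nonzeros. By part (i), both error probabilities of this test tend to zero. Part (ii) says that no function of column degree $\theta_1k$ separates the two laws even weakly, in the sense of \cite{BEH22}.

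Degree $O(\ln n)$ is the usual proxy for polynomial time, so the case $\theta=0$ is relevant to it once $s/\ln n\to\infty$. Under $\PP$ we have $(1-5\eta)s\le R\le s$, so the two definitions of $\kappa$ agree up to that factor. Theorems \ref{main} and \ref{hard} therefore give the same curve. They match in the customary sense of the low-degree method; Algorithm \ref{alg} is adaptive and is not itself a function of low degree.
\end{remark}

\begin{corollary}\label{cor}
Suppose in addition that $\kappa$ is bounded and $0<\lambda=o(\ln n)$. Then the output in Theorem \ref{main} satisfies $\mathcal{F}(\widehat x)\le(\varrho(\kappa,\theta)+\delta)\mathcal{F}^*$ w.h.p., and Theorem \ref{hard} holds with $\mathcal{F}^*/\lambda$ in place of $\so$.
\end{corollary}
\begin{proof}
We have $\mathcal{F}(\widehat x)=\lambda\|\widehat x\|_0$ and $\mathcal{F}^*\le\lambda\so$. In both proofs, use part (ii) of Proposition \ref{value} in place of part (i). It applies under $\PP$ and $\QQ$ because $R\ge s/2$ there.
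\end{proof}

The corollary covers the DC loss of \cite{CLP23} with fixed parameters and fixed $\lambda$. It extends to any surrogate that lies below $\mathcal{F}$ on the sphere and has the same optimal value, since both of its conclusions are then preserved. The SCAD and MCP surrogates of \cite[Section 3]{CLP23} are of this kind above their exact penalty threshold.

\section{Conclusion}

For Gaussian measurements without sign flips, and under the sparsity assumption \eqref{H}, we approximated the zero-norm model of one-bit CS within the factor $\varrho(\kappa,\theta)+\delta$ and proved a low-degree lower bound on the same curve. In polynomial time the ratio is at most $\pi\ln2+\delta$, and the curve tends to $2$, not to $1$, as measurements are added. For bounded $\kappa$ and $\lambda=o(\ln n)$, the same holds for the regularized DC loss model and its exact surrogates.

Three questions remain open. The first is the sharp ratio for sparsity $n^\alpha$ with $\alpha$ not small. The second is the ratio for \eqref{reg} with sign flips and $\lambda$ of order $\ln n$. The third is whether the lower bound can be derived from a standard complexity assumption.

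\begin{thebibliography}{99}
\bibitem{AK98} E. Amaldi and V. Kann, On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems, Theoret. Comput. Sci., 209 (1998), 237--260.
\bibitem{BEH22} A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein and I. Zadik, The Franz--Parisi criterion and computational trade-offs in high dimensional statistics, arXiv:2205.09727.
\bibitem{BB08} P. T. Boufounos and R. G. Baraniuk, 1-bit compressive sensing, Proc. CISS, 2008, 16--21.
\bibitem{CT05} E. J. Cand\`es and T. Tao, Decoding by linear programming, IEEE Trans. Inform. Theory, 51 (2005), 4203--4215.
\bibitem{CD18} S. Chatterjee and P. Diaconis, The sample size required in importance sampling, Ann. Appl. Probab., 28 (2018), 1099--1135.
\bibitem{CM26} J. Chen and A. Maleki, Instance optimal sparse recovery from nonlinear observations: a unified framework, arXiv:2609.02120.
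\bibitem{CLP23} K. Chen, L. Liang and S. Pan, Computing one-bit compressive sensing via zero-norm regularized DC loss model and its surrogate, arXiv:2303.09738.
\bibitem{Ch23} W.-K. Chen, A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses, arXiv:2311.08351.
\bibitem{Do06} D. L. Donoho, Compressed sensing, IEEE Trans. Inform. Theory, 52 (2006), 1289--1306.
\bibitem{GZ22} D. Gamarnik and I. Zadik, Sparse high-dimensional linear regression. Estimating squared error and a phase transition, Ann. Statist., 50 (2022), 880--903.
\bibitem{Ho18} S. B. Hopkins, Statistical Inference and the Sum of Squares Method, PhD thesis, Cornell University, 2018.
\bibitem{JLBB13} L. Jacques, J. N. Laska, P. T. Boufounos and R. G. Baraniuk, Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors, IEEE Trans. Inform. Theory, 59 (2013), 2082--2102.
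\bibitem{JB14} A. Joseph and A. R. Barron, Fast sparse superposition codes have near exponential error probability for $R<C$, IEEE Trans. Inform. Theory, 60 (2014), 919--942.
\bibitem{KR98} J. H. Kim and J. R. Roche, Covering cubes by random half cubes, with applications to binary neural networks, J. Comput. System Sci., 56 (1998), 223--252.
\bibitem{Ku24} D. Kunisky, Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing, arXiv:2403.07862.
\bibitem{KWB19} D. Kunisky, A. S. Wein and A. S. Bandeira, Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio, arXiv:1907.11636.
\bibitem{MM22} N. Matsumoto and A. Mazumdar, Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing, arXiv:2207.03427.
\bibitem{PV13} Y. Plan and R. Vershynin, One-bit compressed sensing by linear programming, Comm. Pure Appl. Math., 66 (2013), 1275--1297.
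\bibitem{Sh87} Yu. M. Shtarkov, Universal sequential coding of single messages, Probl. Inform. Transm., 23 (1987), 175--186.
\bibitem{VST14} R. Venkataramanan, T. Sarkar and S. Tatikonda, Lossy compression via sparse linear regression: Computationally efficient encoding and decoding, arXiv:1212.1707.
\end{thebibliography}

\end{document}
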